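# Optimistic Dual Averaging Accelerates Without a Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as Muon and Lion normalize their updates, whereas the accelerated guarantees for the SODA framework that contains them require a regularizer of suitable strength. We show that the regularizer can be dropped. On $\ell_p$ and Schatten-$p$ balls with $4<p<\infty$, a normalized update with optimistic momentum and $1/k$ weight decay attains the minimax rate of convex optimization. One fixed schedule does so for smooth, Hölder smooth and nonsmooth objectives, and for every level of bounded noise. The threshold is sharp: for $2\le p<4$, the worst-case exponent of the method on smooth objectives is exactly $3/2$. Without optimism the rate is only $1/n$, even on the Euclidean ball. Our upper bounds hold on every $p$-uniformly convex set, where the method is a Frank–Wolfe algorithm.

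## 1 Introduction

Many recent optimizers average gradients, normalize the average through a linear minimization oracle (lmo), and apply weight decay. Lion (Chen et al., 2023) and Muon (Jordan et al., 2024) also give extra weight to the newest gradient. Pethick et al. (2026) identified this extra weight with optimism, and weight decay with primal averaging. Their framework, SODA, is accelerated when the two are scheduled together.

That guarantee needs a strongly convex regularizer, so it excludes the normalized update used by Lion, Muon and the implementation of SODA itself. The authors list this as a limitation and ask for practical accelerated instances. Pethick (2026) extended the analysis to $p$-norms, again with a regularizer whose strength depends on the smoothness, the noise and the horizon.

The obstacle is that normalization discards the size of the gradient. A normalized method takes the same steps on $f$ and on $100f$, so its schedule cannot encode the smoothness constant. Its update is also discontinuous where the averaged gradient vanishes, which is where it heads when the minimizer is interior. We therefore ask:

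<p align="center"><i>Can a normalized optimizer with a fixed schedule be an optimal method?</i></p>

It can, and the answer depends on the geometry (Table 1).

**Table 1.** Rates for smooth convex objectives in $p$-norm geometry, with exact gradients. The constant $c$ measures optimism (Section 3).

| Method | Scale of the update | Rate |
|---|---|---|
| Regularized SODA (Pethick, 2026) | Tuned to the problem | $n^{-1-2/p}$ |
| Adaptive dual averaging (Li et al., 2026) | Estimated from function values | $n^{-1-2/p}$ |
| Optimistic Frank–Wolfe (Martínez-Rubio and Pokutta, 2025) | Normalized | $n^{-1}$ |
| **This work:** $c>1$, $p>4$, or $c=1$, $p\ge5$ | Normalized | $n^{-1-2/p}$, minimax optimal |
| **This work:** $c>1$, $2\le p<4$ | Normalized | $n^{-3/2}$, tight for the method |
| **This work:** $c=0$, $p=2$ | Normalized | No better than $n^{-1}$ |

**Contributions.**

1. *Optimality without a regularizer.* We prove dimension-free, last-iterate rates for normalized SODA. For $p>4$ they match the oracle lower bounds in both the smoothness term and the noise term (Theorem 4.4).
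2. *A sharp threshold.* On every $\ell_p$ ball with $2\le p<\infty$, we construct smooth objectives on which the error is of order $n^{-3/2}$ (Theorem 4.6).
3. *Necessity of optimism.* Removing optimism slows the method from $n^{-3/2}$ to $n^{-1}$ on the Euclidean ball (Theorem 4.7).
4. *An occupation bound.* Our main tool shows that convexity of the objective limits how often a small averaged gradient can do harm (Lemma B.4). It replaces the usual assumption that gradients are bounded away from zero.

**Limitations.** This is a theoretical study of convex problems. The feasible set, and hence the radius of the ball, is an input.

## 2 Preliminaries

Let $\mathcal X$ be a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. We consider
$$f^\star=f(x^\star)=\min_{x\in\mathcal D}f(x),$$
where $\mathcal D$ is compact and convex, with diameter $D$. We access $\mathcal D$ through
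$$\operatorname{lmo}(u)\in\operatorname*{argmin}_{z\in\mathcal D}\langle u,z\rangle,$$
with arbitrary tie-breaking. We write $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$.

**Norm choices.** Let $2\le p<\infty$ and $q=p/(p-1)$. On the unit $\ell_p$ ball, for $u\ne0$,
$$\operatorname{lmo}(u)_i=-\operatorname{sign}(u_i)\big(|u_i|/\|u\|_q\big)^{q-1}.$$
On the Schatten-$p$ ball, the same map acts on singular values. The case $p=2$ is ordinary normalization. The limit $p\to\infty$ gives the sign map of Lion and the matrix sign map of Muon.

## 3 Method

Let $g^k$ be a stochastic gradient at $x^k$. Starting from $x^0\in\mathcal D$ and $m^0=0$, normalized SODA performs
$$
\begin{aligned}
m^{k+1}&=(1-\alpha_k)m^k+\alpha_kg^k,\\
\bar m^{k+1}&=(1-\bar\alpha_k)m^{k+1}+\bar\alpha_kg^k,\\
z^{k+1}&=\operatorname{lmo}(\bar m^{k+1}),\\
x^{k+1}&=(1-\lambda_k)x^k+\lambda_kz^{k+1}.
\end{aligned}\tag{NSODA}
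$$
This is SODA with the indicator of $\mathcal D$ in place of a regularizer, and with no primal extrapolation. For a fixed *optimism level* $c\ge0$, we couple the parameters by
$$\alpha_0=1,\qquad \alpha_{k+1}=\lambda_k,\qquad \bar\alpha_k=\frac{c\lambda_k}{1+(c-1)\lambda_k}.$$
Unless stated otherwise, $\lambda_k=2/(k+3)$.

### 3.1 Special Cases

**Levels of optimism.** The choice $c=0$ is plain gradient averaging. The choice $c=1$ gives exactly the accelerated averaging schedule of Pethick et al. (2026). With constant $\lambda_k$ it is the Nesterov momentum of Muon. Any fixed $c>1$, such as $c=2$, gives our strongest guarantee.

**Anchored weight decay.** Let $\mathcal D$ be the ball of radius $R$ about $x^0$, and let $\mathcal B$ be the unit ball. The update becomes
$$x^{k+1}=x^k-\lambda_k(x^k-x^0)+\lambda_kR\,\operatorname{lmo}_{\mathcal B}(\bar m^{k+1}),$$
a normalized step with weight decay towards the initialization.

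### 3.2 Related Work

**Acceleration and universality.** Optimal rates in $\ell_p$ go back to Nemirovski and Nesterov (1985). Universal methods adapt to the objective through line search (Nesterov, 2015) or accumulated gradient statistics (Cutkosky, 2019; Kavis et al., 2019; Joulani et al., 2020). Pethick (2026) obtains the optimal stochastic rate for all finite $p\ge2$ with a tuned regularizer, under a weaker noise assumption than ours. Li et al. (2026) adapt the regularizer and the radius using exact gradients and function values. Orabona (2023) shows that normalization adapts to Hölder smoothness at non-accelerated rates.

**Frank–Wolfe methods.** Averaged gradients (Nesterov, 2018) and optimism (Martínez-Rubio and Pokutta, 2025) have both been used in Frank–Wolfe methods, with $O(1/n)$ guarantees. Our contribution is the analysis of this type of update. Faster rates on curved sets classically require nonvanishing gradients or growth of the objective (Levitin and Polyak, 1966; Garber and Hazan, 2015; Kerdreux et al., 2021; Wirth et al., 2023). Without these conditions, Pokutta (2026) proves an instance-dependent $o(1/n)$ rate for the vanilla method. Abernethy et al. (2018) obtain $O(1/n^2)$ on strongly convex sets with a tuned gauge regularizer. Grimmer and Liu (2026) study the number of lmo calls needed for strongly convex objectives. To our knowledge, no uniform polynomial improvement on $1/n$ was known for a fixed-schedule Frank–Wolfe method on general smooth convex objectives.

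**Proof techniques.** Curvature stabilizes follow-the-leader when the accumulated gradient is large (Huang et al., 2017). Our energy is a standard primal–dual quantity, related to the Hamiltonian of Chen et al. (2024). Lemma B.2 is a discrete form of the virial identity from mechanics. The lower bounds use chains of fresh coordinates (Nemirovski and Yudin, 1983) and interpolation of a prescribed trajectory (Taylor et al., 2017; Goujaud et al., 2023).

## 4 Analysis

We make three assumptions. All proofs are in the appendix.

**Assumption 4.1 (Convex and Hölder smooth).** The function $f$ is convex on $\mathcal X$, and for some $L>0$ and $\nu\in[0,1]$,
$$\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|^\nu\qquad\text{for all }x,y.$$
For $\nu=0$, $\nabla f$ denotes a selection of subgradients.

**Assumption 4.2 (Unbiased, bounded noise).** The error $\zeta^k=g^k-\nabla f(x^k)$ has mean zero given the past, and $\|\zeta^k\|_*\le\sigma$.

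**Assumption 4.3 (Uniformly convex set).** There are $p\ge2$ and $\mu>0$ such that, for all $z,z'\in\mathcal D$, the ball of radius $\frac{\mu D}{2}(\|z-z'\|/D)^p$ about $(z+z')/2$ lies in $\mathcal D$.

The $\ell_p$ and Schatten-$p$ balls satisfy this with $\mu=1/p$ (Lemma A.1). The assumption remains true if $p$ is increased.

For $T\ge1$, define
$$
\omega_\theta(T)=\begin{cases}T^{-\theta},&\theta<1/2,\\ \sqrt{\log(eT)/T},&\theta=1/2,\\ T^{-1/2},&\theta>1/2.\end{cases}
$$
Given a horizon $n\ge1$ and $\delta\in(0,1)$, put $\iota=\log(2n/\delta)$ and
$$\mathcal E(T)=\frac{LD^{1+\nu}}{T^\nu}\,\omega_{(1+\nu)/p}(T)+\sigma D\Big(\frac1{T^{1/p}}+\frac{\sqrt\iota}{T^{1/4}}\Big).$$
Hidden constants depend only on $p,\mu,\nu,c$.

**Theorem 4.4 (Acceleration without a regularizer).** Suppose Assumptions 4.1–4.3 hold. Let $c>1$, or let $c=1$ and $p\ge5$. For every $n\ge1$, with probability at least $1-\delta$,
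$$f(x^n)-f^\star=O\Big(\mathcal E(n)+\frac{f(x^0)-f^\star}{n^2}\Big).$$
In particular, for $p>4$ and fixed $\delta$,
$$\mathcal E(n)=O_\delta\Big(\frac{LD^{1+\nu}}{n^{\nu+(1+\nu)/p}}+\frac{\sigma D}{n^{1/p}}\Big).\tag{1}$$

The initialization term is absorbed by $\mathcal E(n)$ whenever $f(x^0)-f^\star\le LD^{1+\nu}+\sigma D$. This holds if $\mathcal D$ contains an unconstrained minimizer. It also holds if $x^0$ is the lmo of a stochastic gradient at any feasible point.

**Optimality.** Consider the unit $\ell_p$ ball in dimension at least $2n$. Every deterministic method making $n$ first-order queries has worst-case error $\Omega_p(Ln^{-\nu-(1+\nu)/p})$ (Guzmán and Nemirovski, 2015, Corollary 1; Nemirovski and Yudin, 1983, for $\nu=0$).

The noise term is also necessary, by a classical example. Take $g=\frac\sigma2s_ie_i$, where $i$ is uniform on $2n$ coordinates and the signs $s_i$ are hidden and random. This is a stochastic gradient of a linear function. A method sees at most $n$ signs, so its expected error is at least $\frac\sigma4(2^{1/q}-1)n^{-1/p}$.

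Both bounds transfer to Schatten balls through diagonal matrices. Hence (1) is minimax optimal, although the algorithm uses none of $L,\nu,\sigma,n$.

**Corollary 4.5 (Constant parameters).** Under the hypotheses of Theorem 4.4, take instead $\lambda_k\equiv\lambda\in(0,1/2]$. With probability at least $1-\delta$,
$$f(x^n)-f^\star\le(1-\lambda)^n\big(f(x^0)-f^\star+LD^{1+\nu}+\sigma D\big)+O\big(\mathcal E(1/\lambda)\big).$$

**Why the threshold is four.** Consider $\nu=1$, $\sigma=0$ and $p>2$, in units where $LD^2=1$. If the accumulated gradient has size $s$, one step adds at most about $\psi(s)=\min\{1,s^{-2/(p-2)}\}$ to an energy $E$, and the final error is about $E/n^2$. The occupation bound says, roughly, that harmful steps of size at most $s$ make up a fraction $s/E$ of all steps. This leads to
$$E\approx\frac nE\int_0^E\psi(s)\,ds.$$
For $p>4$, large $s$ dominates and $E\approx n^{1-2/p}$. For $p<4$, small $s$ dominates and $E\approx\sqrt n$. The next theorem shows that this second regime does occur.

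**Theorem 4.6 (The exponent $3/2$ cannot be improved).** Let $2\le p<\infty$ and $c\ge1$. For all $L,R>0$ and all sufficiently large $n$, there is a convex $L$-smooth function on $\ell_p^d$, with $d=O(\sqrt n)$, that has a global minimizer in the ball of radius $R$ and satisfies the following. Started at the center of this ball, with exact gradients, (NSODA) has
$$\max_{n/8\le k\le n}f(x^k)-f^\star=\Omega\big(LR^2n^{-3/2}\big).$$
The same holds on Schatten-$p$ balls.

Thus, for $c>1$, the worst-case exponent on smooth objectives is exactly
$$\min\{1+2/p,\ 3/2\}.$$
Only at $p=4$ do the upper and lower bounds differ by more than a constant, by a factor $\sqrt{\log n}$.

**Theorem 4.7 (No acceleration without optimism).** Let $c=0$. For all $L,R>0$ and $n\ge1$, there is a convex $L$-smooth function on a Euclidean space such that (NSODA), started at the center of the ball of radius $R$ with exact gradients, has
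$$f(x^n)-f^\star=\Omega(LR^2/n).$$

Neither lower bound uses tie-breaking.

**Consequences for practice.** Optimism changes the order of the error left by constant hyperparameters. For smooth objectives with exact gradients and $p\ge5$, Corollary 4.5 bounds this error by $O(\lambda^{1+2/p})$ under ordinary Nesterov momentum. The standard Frank–Wolfe bound is $O(\lambda)$. The required coupling is that momentum and weight decay forget at the same rate.

The theorem also applies to objectives that are $L$-smooth in the spectral norm on $r\times r$ matrices. If a minimizer lies within spectral distance $R$ of $x^0$, use the Schatten-$p$ ball of radius $r^{1/p}R$. For $p>4$, $c>1$ and exact gradients, the error is $O\big(\frac{LR^2}{n}(r/n)^{2/p}\big)$. This is the bound of Pethick (2026), now without knowledge of $L$ or $n$.

**Limitations.** For $c=1$ and $p<5$, applying Theorem 4.4 with $p=5$ gives the smooth rate $n^{-7/5}$, and we do not determine the exact exponent. We do not claim that the noise term is tight for $p\le4$. The results do not cover a growing radius or separate normalization of each layer. At $p=\infty$, the lower bound of Guzmán and Nemirovski (2015) rules out a dimension-free polynomial improvement on $1/n$.

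## 5 Conclusion

Normalization, optimism and scheduled weight decay suffice for optimal convex optimization on $p$-norm balls with $4<p<\infty$. The size of the accumulated gradient acts as the regularization strength, and convexity keeps it from being small too often. Optimism is necessary for this, and the threshold $p=4$ is sharp. The exact rate for $c=1$ and $p<5$ remains open, as does the extension to heavy-tailed noise.

# Appendix

## A Preliminaries

We write $\lesssim$ for inequality up to a constant. For a dual vector $u$, let
$$|u|=\max_{z,z'\in\mathcal D}\langle u,z-z'\rangle.$$
This is a seminorm, and $|u|\le D\|u\|_*$.

**Lemma A.1.**

1. An $\ell_p$ or Schatten-$p$ ball with $p\ge2$ satisfies Assumption 4.3 with $\mu=1/p$.
2. Under Assumption 4.3, every $z\in\mathcal D$ satisfies $\langle u,z-\operatorname{lmo}(u)\rangle\ge\mu|u|\,(\|z-\operatorname{lmo}(u)\|/D)^p$.
3. Under Assumption 4.1, $\langle\nabla f(x)-\nabla f(y),v\rangle\le D_f(y,x)+\frac{L}{1+\nu}\|v\|^{1+\nu}$ for all $x,y,v$.

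*Proof.* For the first claim, center the ball at zero and let $\tau=\|z-z'\|/(2R)$. The Clarkson–McCarthy inequality (see Ball et al., 1994) states that
$$\Big\|\frac{z+z'}2\Big\|^p+\Big\|\frac{z-z'}2\Big\|^p\le\frac{\|z\|^p+\|z'\|^p}2.$$
Thus the midpoint has norm at most $R(1-\tau^p)^{1/p}\le R-R\tau^p/p$.

For the second, minimize $\langle u,\cdot\rangle$ over the ball in Assumption 4.3 with $z'=\operatorname{lmo}(u)$. The minimum is at least $\langle u,z'\rangle$.

For the third, rearrange
$$f(x)+\langle\nabla f(x),y+v-x\rangle\le f(y+v)\le f(y)+\langle\nabla f(y),v\rangle+\tfrac{L}{1+\nu}\|v\|^{1+\nu}.\qquad\square$$

## B Analysis

Define weights by $a_0=1$, $A_k=\sum_{i\le k}a_i$ and $a_{k+1}/A_{k+1}=\lambda_k$. The default schedule has $a_k=k+1$. Put
$$S_k=\sum_{i\le k}a_ig^i,\qquad P_k=S_{k-1}+c\,a_kg^{k-1}.$$
Then $m^{k+1}=S_k/A_k$, and $\bar m^k$ is a positive multiple of $P_k$. Hence, for $k\ge1$,
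$$z^k=\operatorname{lmo}(P_k),\qquad A_kx^k=A_{k-1}x^{k-1}+a_kz^k.$$

### B.1 Energy and virial inequalities

Let $c\ge1$ and define
$$X_k=A_k(x^k-x^\star),\quad F_k=A_k(f(x^k)-f^\star),\quad K_k=\max_{z\in\mathcal D}\langle S_k,x^\star-z\rangle,\quad H_k=F_k+K_k.$$
Note that $0\le K_k\le|S_k|$ and $X_k-X_{k-1}=a_k(z^k-x^\star)$. We also use
$$B_k=A_{k-1}D_f(x^{k-1},x^k),\qquad\Gamma_k(u)=\max_{z\in\mathcal D}\langle u,z^k-z\rangle.$$
The function $\Gamma_k$ is nonnegative and sublinear. It satisfies $\Gamma_k(P_k)=0$ and $\Gamma_k(u)+\Gamma_k(-u)=|u|$.

We work in a *window* $n_0<k\le n_1$ of length at most $N$, in which
$$a_{n_0+1}\le\dots\le a_{n_1}\le2a_{n_0+1}.$$
Set
$$\ell=LD^{1+\nu}\max_{n_0<k\le n_1}a_k\Big(\frac{a_k}{A_{k-1}}\Big)^\nu,\qquad\bar\sigma=2\sigma Da_{n_1},\qquad b=\ell+\bar\sigma.$$
Since $\|x^k-x^{k-1}\|\le Da_k/A_k$, the prediction error $d_k=a_k(g^k-g^{k-1})$ satisfies $|d_k|\le b$.

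Apply Lemma A.1(3) with $\|v\|=2\tau Da_k/A_{k-1}$, multiply by $A_{k-1}/2$, and use $2^\nu\le1+\nu$. For all $\tau\ge0$, this gives
$$\tau a_kD\|\nabla f(x^k)-\nabla f(x^{k-1})\|_*\le\tfrac12B_k+\ell\tau^{1+\nu}.\tag{2}$$
Finally, define the nonincreasing function
$$\psi(s)=\max_{0\le\tau\le1}\Big\{\ell\tau^{1+\nu}+\bar\sigma\tau-\frac\mu c\,s\tau^p\Big\}\in[0,b],\qquad s\ge0.$$

**Lemma B.1 (Energy).** For $k$ in the window,
$$H_k-H_{k-1}\le\psi(|P_k|)-\tfrac12B_k-\tfrac1c\Gamma_k(S_{k-1})+a_k\langle\zeta^k,x^\star-z^k\rangle.$$

*Proof.* Convexity and the identity $A_{k-1}(x^k-x^{k-1})=a_k(z^k-x^k)$ give
$$F_k-F_{k-1}\le a_k\langle\nabla f(x^k),z^k-x^\star\rangle-B_k.$$
By definition,
$$K_k-K_{k-1}=\Gamma_k(S_k)-\Gamma_k(S_{k-1})+a_k\langle g^k,x^\star-z^k\rangle.$$
Since $S_k=(1-1/c)S_{k-1}+P_k/c+d_k$, sublinearity gives
$$\Gamma_k(S_k)-\Gamma_k(S_{k-1})\le-\tfrac1c\Gamma_k(S_{k-1})+\max_{z\in\mathcal D}\Big\{\langle d_k,z^k-z\rangle-\tfrac1c\langle P_k,z-z^k\rangle\Big\}.$$
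Use (2) and Lemma A.1(2) with $\tau=\|z-z^k\|/D$. They bound the maximum by $\frac12B_k+\psi(|P_k|)$. Adding the inequalities proves the claim. $\square$

**Lemma B.2 (Virial inequality).** For $0\le j<t$,
$$\sum_{j<k\le t}a_k(F_k-F_j-K_{k-1})\le(A_t-A_j)|S_t|+\sum_{j<k\le t}a_k\langle\zeta^k,X_j-X_k\rangle.$$

*Proof.* For $k>j$, the point $y=x^\star+X_j/A_k$ lies between $x^\star$ and $x^j$, and convexity gives $A_k(f(y)-f^\star)\le F_j$. Therefore
$$F_k-F_j\le A_k(f(x^k)-f(y))\le\langle\nabla f(x^k),X_k-X_j\rangle.$$
Moreover,
$$
\begin{aligned}
\langle S_k,X_k-X_j\rangle-\langle S_{k-1},X_{k-1}-X_j\rangle
&=a_k\langle g^k,X_k-X_j\rangle+a_k\langle S_{k-1},z^k-x^\star\rangle\\
&\ge a_k\langle g^k,X_k-X_j\rangle-a_kK_{k-1}.
\end{aligned}
$$
Sum over $k$ and use $\langle S_t,X_t-X_j\rangle\le(A_t-A_j)|S_t|$. $\square$

### B.2 Fast steps

We first treat steps at which $P_k$ is small compared with the current gradient. Set
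$$
(\Lambda,V,\beta_1)=\begin{cases}\big(\frac{c^2+c}{c-1},\ b,\ 0\big),&c>1,\\[2pt]\big(4,\ bN^{1/p},\ 4\ell N^{-(1+\nu)/p}\big),&c=1.\end{cases}
$$
Call $k$ *fast* if $a_k|g^k|>\Lambda(|P_k|+V)$.

**Lemma B.3 (Dissipation pays for fast steps).** For $n_0\le j<t\le n_1$,
$$b\cdot\#\{\text{fast }k\in(j,t]\}\le b+\beta_1(t-j)+\sum_{j<k\le t}\Big(\tfrac12B_k+\tfrac1c\Gamma_k(S_{k-1})\Big).$$

*Proof.* With $w=P_k+cd_k$, we have
$$S_k=w-(c-1)a_kg^k,\qquad S_{k-1}=w-ca_kg^k,\qquad|w|\le|P_k|+cb.\tag{3}$$

*Case $c>1$.* Let $k<t$ be fast. Then $P_{k+1}=w+a'g^k$, where $a'=ca_{k+1}-(c-1)a_k\ge a_k$. Since $\Gamma_{k+1}(P_{k+1})=0$, we get $\Gamma_{k+1}(a_kg^k)\le|w|$. It follows that $\Gamma_{k+1}(-a_kg^k)\ge a_k|g^k|-|w|$. By (3) and the choice of $\Lambda$,
$$\Gamma_{k+1}(S_k)\ge(c-1)a_k|g^k|-c|w|\ge cb.$$
So step $k+1$ pays for step $k$. The extra $b$ in the statement covers $k=t$.

*Case $c=1$.* By (3), every fast $k$ satisfies $a_k|g^k|>4\max\{|S_k|,V\}$. Let $i<k$ be consecutive fast steps. The vector $\bar g=(S_k-S_i)/(A_k-A_i)$ is a convex combination of $g^{i+1},\dots,g^k$, and
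$$|\bar g|\le\frac{|S_i|+|S_k|}{a_k}\le\tfrac12\max\{|g^i|,|g^k|\}.$$
Hence two of $g^i,\dots,g^k$ differ by more than $2V/a_{n_1}$ in the seminorm. Noise accounts for at most $2\sigma D\le V/a_{n_1}$ of this difference. Since all weights are at least $a_{n_1}/2$,
$$\sum_{i<l\le k}a_lD\|\nabla f(x^l)-\nabla f(x^{l-1})\|_*\ge V/2.$$
Summing (2) with $\tau=2b/V$ gives $b\le\sum_{i<l\le k}(\frac12B_l+\beta_1)$. Now sum over consecutive pairs of fast steps. $\square$

### B.3 The occupation bound

The next lemma concerns only real sequences and the weights of the window.

**Lemma B.4.** Let $H_k=F_k+K_k$ with $K_k\ge0$. Let $\beta\ge0$, $r>0$ and $s_k\ge r+\max\{K_k,K_{k-1}\}$. Let $\varphi\ge0$ be nonincreasing on $[0,\infty)$. Suppose that, for all $n_0\le j<t\le n_1$,
$$H_t-H_j\le\sum_{j<k\le t}\varphi(s_k)+\beta(t-j)+r,\tag{4}$$
$$\sum_{j<k\le t}a_k(F_k-F_j-K_{k-1})\le(A_t-A_j)\big(s_t+\beta(t-j)\big).\tag{5}$$
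For each $T\ge1$, choose any $E(T)>0$ and put $\Phi(T)=\sum_{1\le i\le T}\varphi\big(\frac{iE(T)}{147T}\big)$. Then
$$H_{n_1}-H_{n_0}\le r+2\beta N+\sum_{T\in\{N,N/2,N/4,\dots\},\ T\ge1}\big(6E(T)+2\Phi(T)+\varphi(0)\big).$$

*Proof.* **Step 1: a monotone majorant.** Define
$$\tilde H_k=\max_{k\le t\le n_1}\Big\{H_t-\sum_{k<i\le t}\varphi(s_i)-\beta(t-k)\Big\}.$$
By (4), $H_k\le\tilde H_k\le H_k+r$. By construction, $\tilde H_k\le\tilde H_{k-1}+\varphi(s_k)+\beta$. Set
$$U_{n_0}=\tilde H_{n_0},\qquad U_k=\max\{U_{k-1}+2\beta,\ \tilde H_k\},\qquad Q_k=U_k-F_k.$$
Then $Q_k\ge K_k$, and $\Delta_k:=U_k-U_{k-1}-2\beta$ lies in $[0,\varphi(s_k)]$. Writing $\Delta(j,t)=\sum_{j<k\le t}\Delta_k$, we have
$$H_{n_1}-H_{n_0}\le r+2\beta N+\Delta(n_0,n_1).\tag{6}$$

Substitute $F_k-F_j=Q_j-Q_k+2\beta(k-j)+\Delta(j,k)$ into (5). The weights are nondecreasing, so the weighted mean of $k-j$ is at least $(t-j)/2$. The terms with $\beta$ can thus be dropped, leaving
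$$\sum_{j<k\le t}a_k\big(Q_j-Q_k-Q_{k-1}+\Delta(j,k)\big)\le(A_t-A_j)s_t.\tag{7}$$

Call $t$ a *record* if $\Delta_t>0$. At a record, $U_t=\tilde H_t$, so $Q_t\le K_t+r\le s_t$. Also, (5) with $j=t-1$ gives $F_t-F_{t-1}\le2s_t+\beta$, and hence $Q_{t-1}\le3s_t$.

**Step 2: counting records.** Suppose $Q_{j_0}\ge E>0$. For $s>0$, let $Z$ be the set of records $t\in(j_0,j_0+T]$ with $s_t\le s$. We claim that
$$\#Z\le147\,sT/E.\tag{8}$$
Put $\rho=3s$. The claim is trivial if $E\le2\rho$, so assume $E>2\rho$. For $M\in[2\rho,E]$, define
$$O_M=\{k:\ \text{for some }t\in Z,\ k<t\text{ and }Q_i<M\text{ for all }k\le i<t\},$$
$$W(M)=\sum_{k\in O_M}a_k,\qquad G(M)=\sum_{k\in O_M}a_k(M-Q_k).$$
The set $O_M$ lies in $(j_0,j_0+T]$ and contains $t-1$ for each $t\in Z$. Each maximal run of consecutive integers in $O_M$ has the form $\{j+1,\dots,t-1\}$, with $t\in Z$ and $Q_j\ge M$.

For such a run, the left side of (7) is at least
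$$\sum_{j<k<t}\big[a_{k+1}(Q_j-Q_k)-a_kQ_k\big]-a_tQ_t\ \ge\ \sum_{j<k<t}a_k(M-2Q_k)-a_t\rho.$$
The run is nonempty, so $a_t\le2\sum_{j<k<t}a_k$. Thus (7) gives
$$\sum_{j<k<t}a_k(M-2Q_k)\le5\rho\sum_{j<k<t}a_k.$$
Summing over runs yields $2G(M)\le(M+5\rho)W(M)$.

As $M$ increases, $O_M$ grows and changes finitely often. Between changes, $G'=W\ge2G/(M+5\rho)$. At a change, $G$ can only jump upwards. Hence $G(M)/(M+5\rho)^2$ is nondecreasing. Comparing $M=2\rho$ with $M=E$ gives
$$\frac{a_{n_0+1}\,\#Z}{49\rho}\le\frac{G(2\rho)}{(7\rho)^2}\le\frac{G(E)}{(E+5\rho)^2}\le\frac{W(E)}{2E}\le\frac{a_{n_0+1}T}{E}.$$
This proves (8).

**Step 3: halving the interval.** Let $\mathcal R(T)$ be the maximum of $\Delta(u,v)$ over subintervals of length at most $T$. In particular, $\mathcal R(T)=0$ for $T<1$. Fix $T\ge1$ and such a subinterval, and write $E=E(T)$. Let $j_0$ be the first index in $[u,v]$ with $Q_{j_0}\ge E$, or $j_0=v$ if there is none.

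By (8), the $i$th smallest value of $s_t$ among records in $(j_0,v]$ is at least $iE/(147T)$. Therefore $\Delta(j_0,v)\le\Phi(T)$.

Next, let $t$ be the last index in $(u,j_0)$ with $s_t\le E$, or $t=u$ if there is none. Then
$$\Delta(t,j_0)\le\lfloor T\rfloor\varphi(E)+\varphi(0)\le\Phi(T)+\varphi(0).$$

If $t>u$, then $0\le Q_k<E$ on $[u,t]$. So (7) bounds the weighted mean of $\Delta(u,k)$ over $u<k\le t$ by $3E$. The indices $k\ge u':=u+\lceil(t-u)/2\rceil$ carry at least half of the weight, which gives $\Delta(u,u')\le6E$. Finally, $\Delta(u',t)\le\mathcal R(T/2)$.

Altogether,
$$\mathcal R(T)\le\mathcal R(T/2)+6E(T)+2\Phi(T)+\varphi(0).$$
Iterate this bound and use (6). $\square$

### B.4 Proofs of Theorem 4.4 and Corollary 4.5

**Noise.** Both schedules have nondecreasing weights for $k\ge1$. The vectors $z^k$ and $X_k$ are determined before $\zeta^k$ is drawn. By the Azuma–Hoeffding inequality, for fixed $0\le j<t\le n$, each of
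$$\sum_{j<k\le t}a_k\langle\zeta^k,x^\star-z^k\rangle,\qquad\sum_{j<k\le t}a_k\frac{\langle\zeta^k,X_j-X_k\rangle}{A_t-A_j}$$
exceeds $2\sigma Da_t\sqrt{\iota(t-j)}$ with probability at most $e^{-2\iota}$. By a union bound, with probability at least $1-\delta$ none of these sums does. We work on this event. Within a window, both sums are then at most
$$\bar\sigma\sqrt\iota\,\big(N^{-1/4}(t-j)+N^{1/4}\big).$$

**One window.** Set
$$r=V+\bar\sigma\sqrt\iota N^{1/4},\qquad\beta=\beta_1+\bar\sigma\sqrt\iota N^{-1/4},\qquad s_k=r+\max\{|S_k|,|S_{k-1}|\}.$$
Lemma B.2 gives (5).

If $k$ is not fast, (3) gives $s_k\le r+\Lambda'(|P_k|+V)$ with $\Lambda'=c(1+\Lambda)$. Hence $\psi(|P_k|)\le\varphi(s_k)$, where
$$\varphi(s)=\psi\big((s/\Lambda'-2r)_+\big).$$
For fast steps we use $\psi\le b$. Lemmas B.1 and B.3 then give (4).

Apply Lemma B.4 with
$$E(T)=\sqrt{brT}+\ell T\omega_{(1+\nu)/p}(T)+\bar\sigma T\omega_{1/p}(T).$$
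We check that $\Phi(T)\lesssim E(T)$. The terms with $i\le588\Lambda'rT/E(T)$ contribute $O(brT/E(T))=O(E(T))$. Each other term is at most $\psi\big(iE(T)/(294\Lambda'T)\big)$.

Split the negative term in the definition of $\psi$ equally between the two positive terms. This bounds $\psi(s)$ by a sum of two expressions
$$h\min\big\{1,(Ch/s)^{\theta/(1-\theta)}\big\},\qquad(h,\theta)\in\Big\{\big(\ell,\tfrac{1+\nu}p\big),\ \big(\bar\sigma,\tfrac1p\big)\Big\}.$$
If $\theta=1$, first replace $\tau^2$ by the smaller $\tau^3$ in the negative term. This lowers $\theta$ to $2/3$ without changing $\omega_\theta$. Since $E(T)\ge hT\omega_\theta(T)$, each expression contributes at most
$$h\sum_{1\le i\le T}\min\Big\{1,\Big(\frac{C'}{i\,\omega_\theta(T)}\Big)^{\theta/(1-\theta)}\Big\}\lesssim hT\omega_\theta(T).$$
Indeed, the sum is $O(T^{1-\theta})$, $O(\sqrt{T\log(eT)})$ or $O(\sqrt T)$ according as $\theta$ is below, equal to or above $1/2$.

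Also $\varphi(0)\le b\le E(T)$, and $E(T/2)\le E(T)/\sqrt2$ for $T\ge2$. Lemma B.4 therefore gives
$$H_{n_1}-H_{n_0}\lesssim r+\beta N+E(N).$$
To simplify this, note that $V\le\sqrt{bVN}$ and
$$\sqrt{brN}\le\sqrt{bVN}+b\sqrt N+\bar\sigma\sqrt\iota N^{3/4}.$$
If $c>1$, then $\sqrt{bVN}=b\sqrt N$. If $c=1$, then
$$\sqrt{bVN}=bN^{1/2+1/(2p)}\le bN^{1-2/p},$$
which is the only use of $p\ge5$. In both cases,
$$H_{n_1}-H_{n_0}\lesssim N\Big(\ell\,\omega_{(1+\nu)/p}(N)+\bar\sigma\big(N^{-1/p}+\sqrt\iota N^{-1/4}\big)\Big).\tag{9}$$

**Initialization.** For $z\in\mathcal D$, convexity gives
$$\langle\nabla f(x^0),x^\star-z\rangle\le f^\star-f(z)+D_f(z,x^0)\le LD^{1+\nu}.$$
Hence $H_0\le f(x^0)-f^\star+LD^{1+\nu}+\sigma D$.

**Theorem 4.4.** Use the windows $(\lfloor N/2\rfloor,N]$ for $N=n,\lfloor n/2\rfloor,\lfloor n/4\rfloor,\dots,1$. With $a_k=k+1$, we have $\ell\lesssim LD^{1+\nu}N^{1-\nu}$ and $\bar\sigma\lesssim\sigma DN$. So (9) is $O(N^2\mathcal E(N))$. Since $T^{3/2}\mathcal E(T)$ is nondecreasing, these bounds sum to $O(n^2\mathcal E(n))$. Conclude using $F_n\le H_n$ and $A_n\ge n^2/2$.

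**Corollary 4.5.** Now $A_k=(1-\lambda)^{-k}$ and $a_k=\lambda A_k$ for $k\ge1$. Going backwards from $n$, use windows of length $\lceil1/(2\lambda)\rceil$, the earliest possibly shorter, and take $N=1/\lambda$. Bernoulli's inequality verifies the condition on the weights. The bound (9) becomes $O(A_{n_1}\mathcal E(1/\lambda))$. The values $A_{n_1}$ of successive windows differ by a factor of at least $e^{1/2}$, so their sum is $O(A_n)$. Divide by $A_n$. $\square$

### B.5 Proof of Theorem 4.6

Notation introduced in this subsection and the next is local. Scaling $f$ does not change the iterates, so in both it suffices to take $R=1$ and construct an $O(1)$-smooth function.

Here one coordinate oscillates about its optimum. At every turn, a transverse impulse delays its descent and increases its energy. We first prescribe the gradients and then construct the function.

**Step 1: the gradients.** Let $x^0=0$ and $\epsilon=1/(n+1)$. Let $\phi$ be the Huber function with $\phi(0)=0$ and $\phi'(x)=\max\{-\epsilon,\min\{x,\epsilon\}\}$. We will choose constants $M$, then $\bar h\gg M$, then a small $\eta>0$.

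Take $g^k=\phi'(x^k_0)e_0+w^k$. The vector $w^k$ vanishes except at *exchange times* $0=t_0<t_1<\cdots$, where
$$a_{t_i}w^{t_i}=\rho_ie_i-\rho_{i+1}e_{i+1}+\mathbf 1_{\{i=I\}}\bar h\,e_0,\qquad\rho_0=0.$$
Thus, for $t_{i-1}\le k<t_i$, we have $S_k=y_ke_0-\rho_ie_i$ for a scalar $y_k$. We call $\rho_i>0$ the current *size*. For $i\ge1$, the coordinate $z_i^k$ is positive when $t_{i-1}<k\le t_i$, negative when $k=t_i+1$, and zero otherwise. In particular, $P_k\ne0$.

Choose $I$ with $n/8<4^I\le n/2$. For $1\le i\le I$, set $t_i=4^i$ and $\rho_i=2\bar h\,16^{i-I}$. Then $x_0^k=0$ for $k\le t_I$, and $y_{t_I}=\bar h$.

The later sizes alternate as $1,M,1,M,\dots$. A size $1$ is exchanged as soon as $y_k$ reaches or crosses zero, a time we call a *turn*. A size $M$ is exchanged as soon as $|y_k|\ge M$.

**Step 2: growth of the oscillation.** For $t_I\le k\le n$, put
$$u_k=\epsilon a_k\in[1/8,1],\qquad\chi_k=\epsilon A_kx_0^k,\qquad h_k=|\chi_k|+|y_k|.$$
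For $k>t_I$, we have $\chi_k-\chi_{k-1}=u_kz_0^k$ and $|y_k-y_{k-1}|\le u_k$. Since $\epsilon^2A_k\le1$, we also have $y_k-y_{k-1}=u_k\operatorname{sign}\chi_k$ whenever $|\chi_k|\ge1$.

For $k>t_I+1$, the zeroth coordinate of $P_k$ is within $c$ of $y_{k-1}$. Suppose the current size is $1$, the time $k-1$ is not an exchange, and $y_{k-1}\ge c+2$. Then the formula for the lmo gives
$$-z_0^k\ge1-(y_{k-1}-c)^{-q}\ge\tfrac12.\tag{10}$$

Consider a turn $\tau$ with $h_\tau\ge\bar h/2$. By symmetry, assume $0\le y_\tau<1$ and $\chi_\tau>0$. Take $M\ge c+5$. For $\bar h$ large, the motion until the next turn has four phases.

1. While the size is $M$, $\chi$ stays above $1$ and $y$ increases by $u_k$ per step. Since $|(P_k)_0|\le2M$, we have $|z_0^k|\le(1+2^{-q})^{-1/p}=:1-\vartheta$. So $h$ gains at least $\vartheta(M-1)$.
2. While $\chi\ge1$, $y$ increases by $u_k$ and $\chi$ decreases by at most $u_k$. So $h$ does not decrease.
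3. By (10), $\chi$ crosses $(-1,1)$ in at most 33 steps, during which $y$ remains large. So $h$ loses at most 66.
4. Now $y$ decreases by $u_k$ per step. While $y_{k-1}\ge c+2$, (10) bounds the total loss in $h$ by $\int_1^\infty s^{-q}ds=p-1$. At most $8(c+3)$ further steps reach the next turn, with $|\chi|$ large throughout. These lose at most $16(c+3)$.

The losses do not depend on $M$. Choose $M$ so that $h$ increases by at least 1 from each turn to the next. The initial stretch after $t_I$ consists of one step followed by phases 3 and 4, so the first turn has $h\ge\bar h/2$. By (10) and $u_k\ge1/8$, the swing starting at a turn $\tau$ lasts $O(h_\tau)$ steps.

Stop at the first turn $k^*$ with $h_{k^*}\ge\eta\sqrt n$, and make no exchange there. For large $n$ there are $O(\eta\sqrt n)$ swings. Each lasts $O(\eta\sqrt n)$ steps, and so has $|y|=O(\eta\sqrt n)$ throughout. For small $\eta$, it follows that $k^*\le n$. At this time,
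$$\phi(x_0^{k^*})\ge\frac{|\chi_{k^*}|}{2A_{k^*}}\gtrsim n^{-3/2}.\tag{11}$$

**Step 3: separating the exchange points.** We claim that, for a constant $\kappa>0$, every exchange time $t$ satisfies
$$\langle w^t,x^t-x^k\rangle\ge\kappa\|w^t\|_1^2\qquad\text{for all }k\le k^*,\ k\ne t.\tag{12}$$
We first verify three facts for $i\ge1$ and $t=t_i$:

- **(a)** $x_i^k$ is nondecreasing for $k\le t$, and $x_i^t-x_i^{t-1}\gtrsim1/t$.
- **(b)** $-z_i^{t+1}\gtrsim1$.
- **(c)** $x_i^k\ge0$ for all $k$.

Fact (b) holds because $(P_{t+1})_i\ge\rho_i$ and $\|P_{t+1}\|_q\lesssim\rho_i$. Fact (c) also holds, trivially, for the last coordinate, which is never exchanged.

Let $i\le I$. Then $z_i^k=1$ for $t_{i-1}+2\le k\le t$. Hence $x_i^k$ increases, with $\frac12\le x_i^t\le\frac{15}{16}$. This gives (a). It gives (c) because $A_t/2\ge a_{t+1}$.

Let $i>I$. Coordinate $i$ is active for $O(\eta\sqrt n)$ steps, so $x_i^k=O(\eta/\sqrt n)$. During these steps, $q\le2$ gives
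$$z_i^k\ge\rho_i/\|P_k\|_q\gtrsim1/(\eta\sqrt n).$$
For small $\eta$ we thus have $z_i^k\ge2x_i^{k-1}$, and therefore $x_i^k-x_i^{k-1}\ge z_i^k/(k+2)$. Since $\|P_t\|_q\lesssim1$, fact (a) follows.

For (c), it suffices to show $\sum_{k\le t}u_kz_i^k\ge1$. If $\rho_i=M$, then $z_i^k\ge1/3$ after the first active step, so the sum is at least $(M-2)/3$. If $\rho_i=1$, phase 4 contributes at least $\int_0^{\bar h/4}(s+c+2)^{-1}ds$, which exceeds 1 for large $\bar h$.

We now prove (12) for $i\ge1$. Since $\|w^t\|_1\lesssim\rho_i/t$ and $\rho_i\lesssim1$, it suffices to show
$$a_t\langle w^t,x^t-x^k\rangle\gtrsim\rho_i/t.$$
For $k<t$, this is (a). For $k>t$, coordinate $i+1$ contributes a nonnegative amount by (c), and
$$0\le x_i^k=\frac{A_tx_i^t-a_{t+1}|z_i^{t+1}|}{A_k}\le x_i^t-\frac{a_{t+1}}{A_t}|z_i^{t+1}|.$$
By (b), this suffices when $i\ne I$.

When $i=I$, the zeroth coordinate contributes at least $-\bar h(1-A_t/A_k)$. This is compensated by
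$$\rho_I(x_I^t-x_I^k)\ge\bar h\Big(1-\frac{A_t}{A_k}\Big)+\rho_I\frac{a_{t+1}}{A_k}|z_I^{t+1}|.$$
The last term is $\gtrsim\rho_I/t$ because $k\le8t$.

Finally, for $t=0$ we have $w^0=-\rho_1e_1$ with $\rho_1\lesssim n^{-2}$, while $x_1^k\ge1/A_n$ for $k\ge1$. This completes the proof of (12).

**Step 4: the function.** Define an affine map with one coordinate per exchange time,
$$\mathcal A(x)_t=\frac{\langle w^t,x-x^t\rangle}{\|w^t\|_1}+\kappa\|w^t\|_1,$$
and let
$$f(x)=\phi(x_0)+\frac1{2\kappa}\big\|\mathcal A(x)_+\big\|_p^2.$$
This function is convex. The linear part of $\mathcal A$ has absolute row sums 1 and absolute column sums at most 2, so its $\ell_p$ operator norm is at most 2. The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth in $\ell_p$ (Ball et al., 1994), and taking positive parts is 1-Lipschitz. Hence $f$ is $(1+4(p-1)/\kappa)$-smooth.

By (12), $\mathcal A(x^k)_t\le0$ for $k\ne t$. Therefore $\nabla f(x^k)=g^k$ for all $k\le k^*$. Also $f\ge0$ and $f(x^1)=0$, so $x^1$ is a feasible global minimizer. Now (11) proves the bound, in dimension $O(\sqrt n)$.

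For Schatten norms, apply $f$ to the diagonal of a matrix. Taking the diagonal is a contraction, and all iterates remain diagonal. $\square$

### B.6 Proof of Theorem 4.7

We use the interpolation theorem of Taylor et al. (2017). Finitely many triples $(w_k,G_k,\Psi_k)$ are the points, gradients and values of a convex $L$-smooth function on a Euclidean space if
$$\Psi_j\ge\Psi_k+\langle G_k,w_j-w_k\rangle+\tfrac1{2L}\|G_j-G_k\|^2\qquad\text{for all }j,k.\tag{13}$$

**Step 1: the trajectory.** Let $\gamma$ be a curve in a Hilbert space with $\langle\gamma(s),\gamma(t)\rangle=\exp(-(s-t)^2/2)$. Each derivative of $\gamma$ has constant norm. Let $e_0,e_1,\dots$ be orthonormal vectors orthogonal to the curve. We will choose constants $\Lambda$ large, then $k_0$ large, then $\epsilon$ small. Put
$$y(s)=s^{3/2}\gamma(\Lambda\sqrt s),\qquad Y_0=0,\qquad Y_k=\epsilon y(k)+\tfrac14e_k\quad(k\ge1),$$
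$$v_k=\frac{Y_k-Y_{k-1}}{k+1},\qquad b_k=(1-\|v_k\|^2)^{-1/2}.$$
The formula for the inner products gives $\|y(k)-y(k-1)\|^2=\Lambda^2k^2/4+O_\Lambda(k)$. For small $\epsilon$, it follows that $\|v_k\|\le1/2$ and $b_k=b+O(1/k)$, where $b\in[1,2]$ and the implied constant is absolute.

For $0\le k\le n$, define
$$w_k=\frac{Y_k}{A_k},\qquad G_k=\frac1{2n}\Big[\frac k{k+1}b_k(Y_k-Y_{k-1})-b_{k+1}(Y_{k+1}-Y_k)\Big],$$
omitting the first term when $k=0$. If the gradients are $g^k=G_k-e_0/n$, their weighted sum telescopes to
$$S_k=-\frac{A_kb_{k+1}}n\Big(\frac{e_0}{b_{k+1}}+v_{k+1}\Big).$$
The vector in parentheses has norm 1, so it equals $z^{k+1}$ when $c=0$. Starting from $x^0=0$, the component of $x^k$ orthogonal to $e_0$ is therefore $w_k$.

**Step 2: separation.** Let $\tau_k=\Lambda\sqrt k$ and $\delta_{jk}=\min\{|\tau_k-\tau_j|,1\}$. We show that, for a constant $\kappa>0$,
$$\langle G_k,w_k-w_j\rangle\ge\kappa\,\delta_{jk}^2/n\qquad(k\ge1,\ j\ge0).\tag{14}$$
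Assume $j\ne k$. In $G_k$, the coefficient of $e_k$ is at least $1/(8n)$, and the other $e_i$ have nonpositive coefficients. These coordinates contribute at least $1/(32nA_k)$ to (14).

For the remaining component, use
$$y''(s)=\tfrac{\Lambda^2}4\sqrt s\,\gamma''+\tfrac{5\Lambda}4\gamma'+\tfrac3{4\sqrt s}\gamma,\qquad\|y''''(s)\|=O_\Lambda(s^{-1/2})\quad(s\ge1),$$
where $\gamma$ and its derivatives are evaluated at $\Lambda\sqrt s$. Taylor expansion of the second difference of $y$ shows that this component of $G_k$ equals
$$\frac{\epsilon b\Lambda}{8n}\big(-\tau_k\gamma''(\tau_k)+r_k\big),\tag{15}$$
where $\|r_k\|$ is bounded by an absolute constant for $k\ge k_0(\Lambda)$.

Let $k\ge k_0$ and $\rho_j=j^{3/2}/A_j$. Since $\tau_k\rho_k\asymp\Lambda$, the contribution of (15) to (14) is a positive factor of order $\epsilon^2\Lambda^2/n$ times
$$J=\Big\langle-\gamma''(\tau_k)+\frac{r_k}{\tau_k},\ \gamma(\tau_k)-\frac{\rho_j}{\rho_k}\gamma(\tau_j)\Big\rangle.$$
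For $j=0$, we have $J\ge1-C/\tau_k\ge1/2$.

For $j\ge1$, put $u=|\tau_k-\tau_j|$. Then $|\rho_j/\rho_k-1|\le Cu/\tau_j$ for an absolute constant $C$. This follows from the mean value theorem when $k/4\le j\le4k$, and from $\rho_j\asymp j^{-1/2}$ otherwise. Also,
$$\langle-\gamma''(\tau_k),\gamma(\tau_j)\rangle=(1-u^2)e^{-u^2/2},\qquad\|\gamma(\tau_k)-\gamma(\tau_j)\|\le2\delta_{jk}.$$
Consequently,
$$J\ge1-(1-u^2)e^{-u^2/2}-C\Big(\frac{\delta_{jk}}{\tau_k}+\frac{\delta_{jk}}{\tau_j}+\frac u{\tau_j\tau_k}\Big)\ge\delta_{jk}^2-\frac{3C\,\delta_{jk}}{\min\{\tau_j,\tau_k\}}.$$
For distinct $j,k\ge1$, we have $\delta_{jk}\min\{\tau_j,\tau_k\}\ge\min\{\Lambda^2/3,\Lambda\}$. A large $\Lambda$ thus gives $J\ge\delta_{jk}^2/2$.

For $k<k_0$, the curve contributes $O_{\Lambda,k_0}(\epsilon^2/n)$ in absolute value. For small $\epsilon$, this is at most half of $1/(32nA_k)$. This proves (14).

**Step 3: interpolation.** For $j\ne k$ in $[0,n]$, we have $\delta_{jk}\gtrsim n^{-1/2}$. So (15) gives
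$$\|G_j-G_k\|\lesssim\frac{\sqrt n\,\delta_{jk}+1}{n}\lesssim\frac{\delta_{jk}}{\sqrt n}.$$
Set $\Psi_0=-\kappa/(2n)$ and $\Psi_k=0$ for $k\ge1$. For a sufficiently large constant $L$, condition (13) follows from (14) when $k\ge1$. When $k=0$, it follows from $\langle G_0,w_j\rangle\le0$, which holds because $\langle Y_1,Y_j\rangle\ge0$.

Let $\Psi$ interpolate these data on their finite-dimensional span, and define
$$f(te_0+w)=-t/n+\Psi(w).$$
The algorithm follows the prescribed trajectory on $f$. Since $e_0$ is feasible and $\langle e_0,x^n\rangle\le1$,
$$f(x^n)-f^\star\ge f(x^n)-f(e_0)\ge\frac\kappa{2n}.\qquad\square$$
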